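# The fastest possible Berry-Esséen rate of frequency polygons for ϕ-mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the frequency polygon with bin width $b_n$ of order $n^{-\beta}$, $0<\beta<1$, at a point $x$ where the density is continuous and positive. The sample is stationary with $\phi(k)=O(k^{-\rho})$, $\rho>0$. If $\rho\ge(1-\beta)/2$, the Kolmogorov distance from the standardized estimator to the normal law is at least of order $(nb_n)^{-1/2}$ for every such sample. If $\rho<(1-\beta)/2$ and $x\ne0$, we construct bin widths and a sample with the given density for which it is of order $(nb_n)^{-1}$, and no sample does better. For $\beta=1/5$, the fastest rate thus jumps from $n^{-2/5}$ to $n^{-4/5}$ as $\rho$ drops below $2/5$. Analogues are proved for spline-smoothed histograms and a class of kernel estimators.

**MSC:** 60F05; 62G07; 62G20

**Keywords:** Berry-Esséen bound; lower bound; ϕ-mixing; frequency polygons

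## 1 Introduction

We begin with the dependence condition. Let $\{X_t,t\in\mathbb Z\}$ be strictly stationary, let $\mathcal F_k=\sigma(X_t,t\le k)$, and put

$$\phi(k)=\sup\{|P(B|A)-P(B)|:A\in\mathcal F_0,\ P(A)>0,\ B\in\sigma(X_t,t\ge k)\}.\tag{1.1}$$

The sequence is ϕ-mixing when $\phi(k)\to0$; see Ibragimov [1].

Next we define the estimators. Let $X_1$ have density $f$, and let $\nu_k$ count the observations $X_1,\dots,X_n$ in the bin $[(k-1)b_n,kb_n)$. Write $B_d$ for the density of a sum of $d$ independent uniform variables on $[-\frac12,\frac12)$, and set

$$\widehat f_d(x)=\frac1{nb_n}\sum_k\nu_kB_d\Big(\frac x{b_n}-k+\frac12\Big).\tag{1.2}$$

At most $d$ bins contribute. Here $\widehat f_1$ is the histogram and $\widehat f_2$ is the frequency polygon (Scott [2]). For comparison we also treat $\widehat f_K(x)=(nb_n)^{-1}\sum_{t=1}^nK((X_t-x)/b_n)$. The kernel $K$ is always a compactly supported probability density with finitely many polynomial pieces, at least one of them nonconstant. Epanechnikov's kernel is an example. For any of these estimators $\widehat f$, let

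$$\sigma_n^2(x)=\operatorname{Var}\widehat f(x),\qquad F_n(u)=P\Big(\frac{\widehat f(x)-E\widehat f(x)}{\sigma_n(x)}<u\Big),\qquad\Delta_n=\sup_u|F_n(u)-\Phi(u)|,$$

where $\Phi$ is the standard normal distribution function.

Asymptotic normality of frequency polygons under mixing was proved by Carbon et al. [3] and El Machkouri [4]. Huang and Xing [5] bounded $\Delta_n$ for ϕ-mixing samples and reached a rate close to $n^{-1/6}$, comparable to that of Yang and Hu [6] for kernel estimators. Under exponential strong mixing and bounded joint densities, Kuffner et al. [7] obtained a normal approximation for kernel estimators with error $O(b_n\log n+(nb_n)^{-1/2})$. For sums of a fixed bounded stationary sequence with nondegenerate variance, Rio [8] obtained $O(n^{-1/2})$ when $\sum k\phi(k)<\infty$.

These are upper bounds. To see how far the bound in [5] can be improved, we ask how small $\Delta_n$ can be for the most favourable sample. For independent data, skewness contributes a term of order $(nb_n)^{-1/2}$ (see Hall [9] for kernels), but this says nothing about dependent samples.

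Faster rates are known in other settings. Hall [10] found them for means of certain long-memory linear processes, and Klartag and Sodin [11] for suitably weighted independent sums. Bobkov [12] related the rate for discrete independent summands to Diophantine properties of their atoms. Dolgopyat and Fernando [13] showed that, with $d+1$ typical atoms, the error of the Edgeworth expansion has order $n^{-d/2}$.

In our problem the summands are nonnegative and rarely nonzero, and their marginal law is prescribed. Only dependence can remove their skewness. We find the exact range of mixing exponents in which it can, and we settle the critical exponent. Within that range, dependence can cancel any finite number of higher cumulants, and the remaining obstacle is the number of bins used. To our knowledge, neither the threshold nor this acceleration of density estimators has appeared before.

Below, $c$ and $C$ are positive constants that may change between occurrences, and $\asymp$ means that a ratio stays between two such constants. The results are stated in Section 2 and proved in Section 3.

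## 2 Main result

We use the following assumptions. None of them involves joint densities.

(A1) The density $f$ is continuous at $x$, and $f(x)>0$.

(A2) The sequence $\{X_t\}$ is strictly stationary with marginal density $f$, and $\phi(k)=O(k^{-\rho})$, where $\rho>0$.

(A3) The widths satisfy $b_n\asymp n^{-\beta}$, where $0<\beta<1$.

Put $\rho_0=(1-\beta)/2$. The first theorem applies to every sample.

**Theorem 2.1** *Assume* (A1)-(A3), *and let $\widehat f$ be $\widehat f_d$ or $\widehat f_K$. Then $\sigma_n^2(x)\asymp(nb_n)^{-1}$, and the following hold.*

(i) *For $\widehat f_d$, $\liminf_n(nb_n)^{d/2}\Delta_n>0$.*

(ii) *If $\rho\ge\rho_0$, then $\liminf_n(nb_n)^{1/2}\Delta_n>0$.*

(iii) *If $\rho>\rho_0$, then*

$$\liminf_{n\to\infty}\frac{\Delta_n}{\sigma_n(x)}\ge\frac1{6\sqrt{2\pi}\,f(x)}.\tag{2.1}$$

The second theorem shows that (i) is attained as soon as (ii) ceases to apply.

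**Theorem 2.2** *Assume* (A1) *with $x\ne0$. Let $0<\beta<1$, $0<\rho<\rho_0$ and $c_0,\epsilon,A>0$, and fix one of the estimators $\widehat f_d$, $\widehat f_K$. There are widths with $|b_n/(c_0n^{-\beta})-1|\le\epsilon$ for large $n$, and a sequence satisfying* (A2), *such that*

$$\Delta_n=O\big((nb_n)^{-d/2}\big)\ \text{ for }\widehat f_d,\qquad\Delta_n=O(n^{-A})\ \text{ for }\widehat f_K.\tag{2.2}$$

*Moreover, $\sigma_n^2(x)$ is asymptotically equal to its value for independent observations.*

Independent samples give $\Delta_n=O((nb_n)^{-1/2})$ by the classical Berry-Esséen theorem. The two theorems therefore have the following consequence.

**Corollary 2.1** *Assume* (A1) *with $x\ne0$, and fix $\beta$ and $\rho$. Among all samples and widths satisfying* (A2) *and* (A3), *the smallest attainable order of $\Delta_n$ for $\widehat f_d$ is*

$$n^{-(1-\beta)/2}\ \text{ if }\rho\ge\rho_0,\qquad n^{-d(1-\beta)/2}\ \text{ if }0<\rho<\rho_0.\tag{2.3}$$

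*For the frequency polygon with $\beta=1/5$, it is $n^{-2/5}$ if $\rho\ge2/5$ and $n^{-4/5}$ if $\rho<2/5$.*

**Remark 2.1** The mixing assumption in [5] forces $\rho>4$. So when $f(x)>0$ and $b_n\asymp n^{-1/5}$, the exponent $1/6$ cannot be raised above $2/5$ for even one sample in that class. The polygon and the kernel estimator have similar upper bounds in [5] and [6], but below $\rho_0$ their fastest rates are very different. Corollary 2.1 concerns the best case and asserts no upper bound for all samples.

**Remark 2.2** In Theorem 2.2 a single stationary sequence serves all $n$, but it depends on $x$, the widths and the estimator. The widths cannot be arbitrary. If $2x/b_n$ is always an integer, $\widehat f_2(x)$ is a multiple of one integer-valued count, and the proof of (i) gives $\Delta_n\ge c(nb_n)^{-1/2}$ for every $\rho$. This also explains the exclusion of $x=0$.

## 3 Proof

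We first fix some notation. Each estimator is a multiple of $\sum_{t=1}^ng_n(X_t)$, where $0\le g_n\le1$ and $g_n$ vanishes outside $[x-Cb_n,x+Cb_n]$. By (A1), $Eg_n(X_1)\asymp b_n$ and $E\widehat f(x)\to f(x)$.

For measurable $g:\mathbb R\to[0,1]$ with $\mu=Eg(X_1)>0$, and for complex $z$, let

$$T(i,j)=\sum_{i<t\le j}(g(X_t)-\mu),\quad T_m=T(0,m),\quad T_m^*=\max_{0\le k\le m}|T_k|,\quad v_m=ET_m^2,$$

$$s_m=(1+m\mu)^{1/2},\qquad Z(i,j)=e^{zT(i,j)},\qquad\psi_m(z)=EZ(0,m).$$

Empty sums are zero. Put $\|H\|_*=\|E(H|\mathcal F_0)-EH\|_\infty$. Given $\mathcal F_0$, the law of finitely many $X_t$, $t\ge k$, is almost surely within total variation distance $\phi(k)$ of their unconditional law. For a function $H$ of these variables, this and the Cauchy-Schwarz inequality give

$$\|H\|_*\le2\phi(k)\|H\|_\infty,\qquad\|H\|_*\le2\phi^{1/2}(k)\big\|E(|H|^2|\mathcal F_0)\big\|_\infty^{1/2}.\tag{3.1}$$

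In the first two lemmas, $\phi(k)\le C_0k^{-\rho}$ with $0<\rho<1/2$. Their constants do not depend on $g$, and depend on the sequence only through $C_0$ and $\rho$. The first lemma uses standard doubling and stopping arguments; compare Ibragimov [14] and Peligrad [15].

**Lemma 3.1** *For $m\ge1$ and $u>0$,*

$$v_m\le Cm\mu,\qquad P(T_m^*>us_m|\mathcal F_0)\le Ce^{-cu}.\tag{3.2}$$

*For $|z|\le c/s_M$, $0\le i\le k\le M$ and $0\le m\le M$,*

$$E(e^{8|z|T_M^*}|\mathcal F_0)\le C,\qquad E\big(|Z(i,m)-Z(k,m)|^2\big|\mathcal F_0\big)\le C|z|^2s_k^2.\tag{3.3}$$

*Proof* Let $y_m=\max_{k\le m}(v_k/(m\mu))^{1/2}$ and $q=\lceil m^{1/4}\rceil$. For $m<k\le2m$,

$$T_k=T_m+T(m+q,k+q)+T(m,m+q)-T(k,k+q).$$

Correlations across a gap $q$ are at most $2\phi^{1/2}(q)$ by [1]. Hence $y_{2m}\le(1+\phi^{1/2}(q))y_m+Cm^{-1/4}$. Since $y_1\le1$, iteration along powers of 2 proves the variance bound.

Now fix $q$ with $\phi(q)\le1/8$. Since $|T_k|\le q+|T(q,k)|$, Chebyshev's inequality gives a constant $u_0$ with $P(|T_k|>u_0s_m|\mathcal F_0)\le1/4$ for all $k\le m$. Conditioning at the first $k$ with $|T_k|>2u_0s_m$, we find

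$$\tfrac34P(T_m^*>2u_0s_m|\mathcal F_0)\le P(|T_m|>u_0s_m|\mathcal F_0)\le\tfrac14.$$

The increments are bounded by $1\le s_m$. Restarting at successive such times gives $P(T_m^*>j(2u_0+1)s_m|\mathcal F_0)\le3^{-j}$, which proves (3.2). Finally, (3.3) follows from (3.2) and $|Z(i,m)-Z(k,m)|\le2|z|T_k^*e^{2|z|T_M^*}$. □

To reach the critical exponent, we need the next estimate without a logarithmic factor in the term $M^{-\rho}$.

**Lemma 3.2** *Fix $0<\varepsilon<1/2-\rho$ and put $\delta_M=M^{-\rho}+M^\varepsilon\mu^{\rho/4}/s_M$. For $1\le m\le M$, $m'\ge0$ and $|z|\le c/s_M$,*

$$|\psi_{m'+m}(z)-\psi_{m'}(z)\psi_m(z)|\le C\delta_M\psi_{m'}(\operatorname{Re}z)+C\mu^{1/4}|z|\,\psi_{m'}^{1/4}(4\operatorname{Re}z).\tag{3.4}$$

*Proof* We may take $M$ to be a power of 2. Let $q$ be the power of 2 in $[\mu^{-1/2},2\mu^{-1/2})$. The main step is to show

$$\|Z(q,m)\|_*\le C\delta_M.\tag{3.5}$$

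This is trivial if $M\le q$. Otherwise, for powers of 2 with $q\le l\le M$, define

$$\omega(l)=\max\{\|Z(i,m)-Z(k,m)\|_*:q\le i\le k\le l,\ 0\le m\le M\}.$$

Then $\omega(q)=0$, and $\|Z(i,m)\|_*\le\omega(M)$ for $i\ge q$ and $m\le M$. By (3.1) and (3.3), $\omega(M)\le C\mu^{\rho/4}$. Splitting at $l$ shows that $\omega(2l)\le\omega(l)+\max\|H\|_*$, where $H$ ranges over

$$H=Z(i,m)-Z(k,m),\qquad l\le i\le k\le2l,\quad k\le m\le M.$$

Take a large constant $u$, and assume also that $(u+1)|z|s_M\le1$. Let $\tau$ be the first $t\in(i,m]$ at which $|T(i,t\wedge k)|>us_l$ or $|T(i,t)|>us_M$, with $\tau=\infty$ if there is none. By (3.2), $P(\tau<\infty|\mathcal F_0)\le p:=Ce^{-cu}\le1$. The constants below do not depend on $u$.

On $\{\tau=\infty\}$ we have $|H|\le Cs_l/s_M$. On $\{\tau=t\}$ we have $H=H(t)$, where

$$H(y)=\alpha\{Z(y,m)-Z(k\vee y,m)\}+\alpha'Z(k\vee y,m),$$

with $\alpha=Z(i,t)$ and $\alpha'=Z(i,t)-Z(k,t)$. The definition of $\tau$ gives $|\alpha|\le3$ and $|\alpha'|\le Cs_l/s_M$.

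On $\{\tau=t\}$ put $H_1=H(t+q)$, and form $H_2$ from $H_1$ by keeping $\alpha,\alpha'$ and replacing the three displayed variables $Z(\cdot,m)$ by their expectations. On $\{\tau=\infty\}$ put $H_1=H_2=H$. These are all functions of $X_{i+1},\dots,X_m$. We estimate three terms.

First, $s_q\le2$, so (3.3) applied at time $t$ gives $E(|H-H_1|^2|\mathcal F_t)\le C|z|^2$ on $\{\tau=t\}$. By (3.1),

$$\|H-H_1\|_*\le C\mu^{\rho/4}/s_M.$$

Second, we condition on $\mathcal F_t$ on $\{\tau=t\}$. Stationarity and $k-t\le l$ give

$$\|H_1-H_2\|_*\le2p\{3\omega(l)+C(s_l/s_M)\omega(M)\}.$$

Third, $|H_2|\le Cs_l/s_M$ by (3.3), so (3.1) gives $\|H_2\|_*\le C(s_l/s_M)l^{-\rho}$.

Since $s_l/s_M\le(l/M)^{1/2}+1/s_M$ and $l^{-\rho}+\omega(M)\le C\mu^{\rho/4}$, we obtain

$$\omega(2l)\le(1+6p)\omega(l)+C(l/M)^{1/2}\{l^{-\rho}+p\omega(M)\}+C\mu^{\rho/4}/s_M.$$

If $1+6p\le2^\varepsilon$, iteration yields $\omega(M)\le C\delta_M+Cp\,\omega(M)$, because $\varepsilon+\rho<1/2$. Fixing $u$ so large that also $Cp\le1/2$ proves (3.5).

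The left side of (3.4) equals $|E[Z(-m',0)\{Z(0,m)-EZ(0,m)\}]|$. With $Z(q,m)$ in place of $Z(0,m)$, this is at most $C\delta_M\psi_{m'}(\operatorname{Re}z)$. Moreover,

$$\|Z(0,m)-Z(q,m)\|_{4/3}\le|z|\,\|T_{q\wedge m}\|_2\,\|e^{2|z|T_M^*}\|_4\le C|z|\mu^{1/4}.$$

Hölder's inequality now gives (3.4). □

**Lemma 3.3** *Assume* (A1)-(A3) *with $\rho<1/2$. Take $g=g_n$ and $N=n\mu$. Then $v_n\asymp N$.*

*If also $\rho\ge\rho_0$, then for each $\eta\in(0,1)$ there are numbers $\gamma_n=O(N^{-1/2})$, with $\gamma_n\ge(1-\eta)v_n^{1/2}/N$ for large $n$, such that*

$$\mathcal E_n(t):=e^{-t^2/2}\psi_n(t/\sqrt{v_n})-1-\gamma_nt^3/6=O(n^{-\rho})+o(N^{-1/2})\tag{3.6}$$

*uniformly on compact subsets of $\mathbb C$. For each fixed real $t\ge1$,*

$$|\mathcal E_n(t)|\le Ct^{2+2\rho}n^{-\rho}+o(N^{-1/2}),\tag{3.7}$$

*where $C$ does not depend on $t$.*

*Proof* Choose $\varepsilon<\beta\rho/4$ in Lemma 3.2, so that $\delta_M\le M^{-\rho}+Cn^{-c}/s_M$ for $M\le n$. For small $c$, (3.3) gives $|\psi_m(z)-1|\le1/4$ when $|z|\le c/s_M$ and $m\le2M$. On this disc, (3.4) gives

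$$|\log\psi_{m+m'}-\log\psi_m-\log\psi_{m'}|\le C\delta_M\qquad(m,m'\le M).$$

Put $\Lambda_m(z)=\log\psi_m(z)-v_mz^2/2$. By Cauchy's estimates, on the disc of half the radius,

$$|v_{m+m'}-v_m-v_{m'}|\le C\delta_Ms_M^2,\qquad|\Lambda_{m+m'}-\Lambda_m-\Lambda_{m'}|\le C\delta_M(|z|s_M)^3.\tag{3.8}$$

Bisect $\{1,\dots,n\}$ repeatedly, as evenly as possible. Generation $j$ has $2^j$ blocks, of lengths $\lfloor n2^{-j}\rfloor$ or $M_j=\lceil n2^{-j}\rceil$. Write $\sum_{(j)}$ and $\prod_{(j)}$ for sums and products over their lengths $m$. For a small fixed $\eta_1>0$, stop at the generation $j_2$ with $\eta_1\le N2^{-j_2}<2\eta_1$. Its blocks satisfy $m\mu\le3\eta_1$ for large $n$. For $j\le j_2$ we have $s_{M_j}^2\asymp N2^{-j}$, so

$$\Big|v_n-\sum\nolimits_{(j)}v_m\Big|\le CN\sum_{i\le j}\delta_{M_i}=o(N),\tag{3.9}$$

where $C$ may depend on $\eta_1$.

We have $Eg^2(X_1)\ge\mu^2/P(g(X_1)>0)\ge c\mu$. Since $g\ge0$, the blocks of generation $j_2$ satisfy

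$$v_m\ge mEg^2(X_1)-(m\mu)^2\ge(c-3\eta_1)m\mu.$$

With (3.2) and (3.9), this proves $v_n\asymp N$.

Define $\gamma_n=v_n^{-3/2}\sum_{(j_2)}ET_m^3$, which is $O(N^{-1/2})$ by (3.2). The nonnegative variable $Y=T_m+m\mu$ satisfies $EY\,EY^3\ge(EY^2)^2$, that is, $ET_m^3\ge v_m^2/(m\mu)-m\mu v_m$. By the Cauchy-Schwarz inequality and (3.9),

$$\sum\nolimits_{(j_2)}ET_m^3\ge\frac{(v_n+o(N))^2}N-3\eta_1(v_n+o(N)).$$

A sufficiently small $\eta_1$ gives the required lower bound on $\gamma_n$.

Now let $\rho\ge\rho_0$, so that $n^{-\rho}=O(N^{-1/2})$. Fix $t_0\ge1$, and let $z=t/\sqrt{v_n}$ with $|t|\le t_0$. Choose $j_1$ independent of $n$, with $2^{j_1}\asymp t_0^2$, such that the preceding estimates apply at $z$ for all $M\le M_{j_1}$ and large $n$. By (3.8) and $j_2=O(\log n)$,

$$\Big|\sum\nolimits_{(j_1)}\Lambda_m(z)-\sum\nolimits_{(j_2)}\Lambda_m(z)\Big|\le Ct_0^3\sum_{j_1<j\le j_2}2^{-j/2}\delta_{M_j}\le Ct_0^{2+2\rho}n^{-\rho}+o(N^{-1/2}).$$

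By (3.9), the last expression also bounds $|z|^2|v_n-\sum_{(j_1)}v_m|$. Taylor's formula gives $\sum_{(j_2)}\Lambda_m(z)=\gamma_nt^3/6+O(1/N)$. Consequently,

$$\Big|e^{-t^2/2}\prod\nolimits_{(j_1)}\psi_m(z)-1-\gamma_nt^3/6\Big|\le Ct_0^{2+2\rho}n^{-\rho}+o(N^{-1/2}),$$

with $C$ independent of $t_0$.

It remains to join the $2^{j_1}$ blocks from left to right using (3.4). Applying (3.3) block by block bounds all the transforms involved by a constant depending on $t_0$. Each join therefore costs $O(n^{-\rho})+o(N^{-1/2})$, which proves (3.6).

For real $t=t_0$, all the transforms are at least 1 by Jensen's inequality. Each join then has relative error at most $CM_{j_1}^{-\rho}+o(N^{-1/2})$, with $C$ independent of $t_0$. Since $2^{j_1}M_{j_1}^{-\rho}\le Ct_0^{2+2\rho}n^{-\rho}$, we get (3.7). □

We turn to the lemmas for Theorem 2.2. Put $\lambda=2^{-1/d}$, and call a width $b$ *admissible* for $\widehat f_d$ if $x/b+(d+1)/2\in\lambda+\mathbb Z$. The nonzero weights in (1.2) are then

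$$w_i=B_d(\lambda+i-1-d/2),\qquad1\le i\le d.$$

For $\widehat f_K$, every width is admissible. The next lemma rests on the classical norm argument for algebraic numbers (see Schmidt [16]). The use of such information in the smoothing integral follows [12].

**Lemma 3.4** *Let $d\ge2$ and $\|\theta\|_w=\max_i\operatorname{dist}(\theta w_i,2\pi\mathbb Z)$. For every $c>0$,*

$$\int_1^{N^{(d-1)/2}}e^{-cN\|\theta\|_w^2}\,\frac{d\theta}\theta=O(N^{-d/2}).$$

*Proof* We have $(d-1)!\,w_i=\sum_{j=0}^{i-1}(-1)^j\binom dj(\lambda+i-1-j)^{d-1}$. The polynomials $(y+j)^{d-1}$, $0\le j<d$, are linearly independent, and $\lambda$ has degree $d$. So the $w_i$ form a basis of $\mathbb Q(\lambda)$ over $\mathbb Q$. Let $w_i^*$ be the dual basis for the trace form. For an embedding $\iota$ of this field in $\mathbb C$, the sum $\sum_iw_i\iota(w_i^*)$ equals 1 if $\iota$ is the identity and 0 otherwise.

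Suppose $\|\theta\|_w\le\delta\le\pi$, so that $\theta w_i/(2\pi)=p_i+O(\delta)$ with integers $p_i$. The number $\alpha=\sum p_iw_i^*$ equals $\theta/(2\pi)+O(\delta)$, and its images under the other embeddings are $O(\delta)$. Its norm is a rational number with bounded denominator. According as $\alpha=0$ or not,

$$|\theta|\le C\delta\qquad\text{or}\qquad(1+|\theta|)\delta^{d-1}\ge c.\tag{3.10}$$

For $\Theta\ge1$, the set $\{\theta\in[\Theta,2\Theta]:\|\theta\|_w\le\delta\}$ is thus empty unless $\Theta\delta^{d-1}\ge c$. For small $\delta$, applying (3.10) to differences shows that two of its points are either within $C\delta$ or at least $c\delta^{1-d}$ apart. Hence its measure is at most $C\Theta\delta^d$. This bound is trivial when $\delta$ is not small.

Splitting the exponent into two halves, we find that the integral over $[\Theta,2\Theta]$ is at most $CN^{-d/2}\exp(-cN\Theta^{-2/(d-1)})$. Summing over powers of 2 up to $N^{(d-1)/2}$ proves the lemma. □

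We now construct the sample, under the hypotheses of Theorem 2.2. It will be an independent sample with one perturbation for each width. Each perturbation leaves unchanged the first $Q$ moments of the estimator at every other width. The integer $Q\ge3$ is chosen in Lemma 3.7, and constants may depend on it.

*The widths.* For admissible widths, $g_n(y)=G((y-x)/b_n)$ with a fixed piecewise polynomial $G:\mathbb R\to[0,1]$. Let $y_0\ne0$ be an extreme point of the support of $G$. Choose $R\in(1,1+\epsilon)$ so that $R^my_0$ is not a knot of $G$ for any integer $m\ne0$. Choose nondegenerate compact intervals $J_0,J_+,J_-,J_1,\dots,J_d$, avoiding 0, as follows.

- $J_0$ is centred at $y_0$, and $R^mJ_0$ contains no knot for $m\ne0$.
- $G\ge c>0$ on $J_+$, and $G=0$ on $J_-$.
- $G=w_i$ on $J_i$ for $1\le i\le d$. For $\widehat f_K$, use instead a single interval $J_1$ on which $G$ is a nonconstant polynomial.
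- All dilates of all these intervals by integer powers of $R$ are pairwise disjoint.

It suffices to choose centres in distinct orbits of multiplication by $R$, and then to take the intervals short.

Since $x\ne0$, there are admissible widths $h_j\sim c_0R^{-j}$. We use only $j\ge j_0$, with $j_0$ large, and put $b_n=h_j$ when $R^j\le n^\beta<R^{j+1}$. These widths satisfy the requirement of Theorem 2.2.

Write $G_j(y)=G((y-x)/h_j)$ and $D_j=x+h_jJ_0$. The separations above are uniform on a logarithmic scale. So for large $j_0$ all the intervals $x+h_jJ$ are disjoint, and $G_i$ is a polynomial on $D_j$ whenever $i\ne j$. We may also assume $f(x)/2\le f\le2f(x)$ on these intervals.

*The perturbations.* Let $U$ and $U_t$, $t\in\mathbb Z$, be independent with density $f$. Choose sets $D_j^\pm\subset x+h_jJ_\pm$ of equal probability, of order $h_j$, and put $\chi_j=I(D_j^+)-I(D_j^-)$.

Let $d_G$ be the largest degree of a piece of $G$. In $L^2(J_0)$, subtract from $G$ its projection on the polynomials of degree at most $Qd_G$. The difference is nonzero, because $G$ vanishes identically on exactly one side of $y_0$. Let $r$ be a positive multiple of it with $|r|\le1$. Put

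$$r_j(y)=\frac{f(x)}{2f(y)}\,r\Big(\frac{y-x}{h_j}\Big)\quad\text{on }D_j,$$

and $r_j=0$ elsewhere. Then $|r_j|\le1$ and

$$Er_j(U)=0,\qquad E(r_jG_j)(U)\asymp h_j,\qquad E(r_jG_i^k)(U)=0\quad(i\ne j,\ k\le Q).\tag{3.11}$$

Set $L_j=\lceil h_j^{-1/(1-2\rho)}\rceil$ and $V_j=L_jh_j\asymp L_j^{2\rho}$. The assumption $\rho<\rho_0$ gives

$$L_j\asymp n^{\beta/(1-2\rho)}=O(n^{1-c})\qquad\text{when }b_n=h_j.\tag{3.12}$$

Define

$$\xi_{j,t}=\sin\Big(V_j^{-1/2}\sum_{s=t-L_j}^{t-1}\chi_j(U_s)\Big),\qquad\pi_{j,l,p}(t)=\prod_{i=p}^{l-2+p}\xi_{j,t-iL_j},$$

$$a_{j,t}=V_j^{-1}\sum_{l=3}^Q\sum_{p=0}^1u_{j,l,p}\,\pi_{j,l,p}(t).$$

The parameters satisfy $|u_{j,l,p}|\le C_1$. They and the constant $C_1$, which does not depend on $j_0$, are fixed in Lemma 3.6. For large $j_0$ we have $|a_{j,t}|\le1/2$. Each $\pi_{j,l,p}(t)$ is a product of $l-1$ independent symmetric variables, so $Ea_{j,t}=0$. Also, $a_{j,t}$ depends only on $U_{t-QL_j},\dots,U_{t-1}$.

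*The sample.* If $U_t\notin\bigcup_jD_j$, put $X_t=U_t$. If $U_t\in D_j$, use a fresh independent uniform variable $U_t'$ to draw $X_t$ from the density

$$\frac{f(y)\{1+a_{j,t}r_j(y)\}}{P(U\in D_j)},\qquad y\in D_j.\tag{3.13}$$

Let $\{X_t^{(j)}\}$ be the sequence obtained by setting $a_{i,t}=0$ for all $i\ne j$. It is $QL_j$-dependent.

Let $\mathcal H$ be the σ-field recording, for every $t$, the index $i$ if $U_t\in D_i$, and the value $U_t$ otherwise. All the $a_{j,t}$ are $\mathcal H$-measurable, because every $\chi_j$ vanishes on $\bigcup_iD_i$. Given $\mathcal H$, the $X_t$ are independent, as are the $X_t^{(j)}$. By (3.11),

$$E(G_j^k(X_t)|\mathcal H)=E(G_j^k(X_t^{(j)})|\mathcal H),\qquad k\le Q.\tag{3.14}$$

**Lemma 3.5** *The sequence $\{X_t\}$ satisfies* (A2). *So do the sequences $\{X_t^{(j)}\}$, uniformly in $j$.*

*Proof* Stationarity is clear. The marginal density is $f$ because $a_{j,t}$ is centred and independent of $U_t$.

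Compare two values of $(U_t)_{t\le0}$, keeping $(U_t)_{t\ge1}$ fixed. The resulting laws of $(X_t)_{t\ge k}$ are product measures. Their factors at time $t$ differ only if $U_t\in D_j$ and $t\le QL_j$ for some $j$. In that case (3.13) bounds their chi-square divergence, and hence their relative entropy, by $CV_j^{-2}$. Averaged over $(U_t)_{t\ge1}$, the total relative entropy is at most

$$C\sum_{j:\,QL_j\ge k}L_jh_jV_j^{-2}\le C\sum_{j:\,QL_j\ge k}L_j^{-2\rho}\le Ck^{-2\rho},$$

since $L_j$ grows geometrically. By Pinsker's and Jensen's inequalities, any two conditional laws of $(X_t)_{t\ge k}$ given $(U_t,U_t')_{t\le0}$ are within $Ck^{-\rho}$ in total variation. Thus $\phi(k)\le Ck^{-\rho}$. The argument also covers $X^{(j)}$. □

**Lemma 3.6** *The parameters can be chosen so that, for all $j\ge j_0$ and $n\ge Q^2L_j$, the cumulants of orders $3,\dots,Q$ of $\sum_{t=1}^nG_j(X_t)$ vanish, and its variance is $n\operatorname{Var}G_j(U)+O(n/L_j)$.*

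*Proof* By (3.14) we may work with $X^{(j)}$, so each $j$ can be treated separately. Drop $j$ from $L,V,h,a,\xi,\pi,\chi$, and write $\mathbf u=(u_{l,p})$. Conditioning on $\mathcal H$ shows that, for bounded measurable $F$,

$$EF(X_1^{(j)},\dots,X_n^{(j)})=E[F(U_1,\dots,U_n)\Pi_n],\qquad\Pi_n=\prod_{t=1}^n\{1+a_tr_j(U_t)\}.$$

The variables $a_tr_j(U_t)$ are martingale differences with conditional variance at most $Ch/V^2$. For $n\le(Q^2+1)L$ we therefore have $E(\Pi_n-1)^2\le C/V$, and

$$\Big\|\Pi_n-1-\sum_{t=1}^na_tr_j(U_t)\Big\|_2=\Big\|\sum_{t=1}^n(\Pi_{t-1}-1)a_tr_j(U_t)\Big\|_2\le\frac CV.\tag{3.15}$$

For $p=0,1$ put

$$n_p=(Q^2+p)L,\qquad Y_p=V^{-1/2}\sum_{t=1}^{n_p}\{G_j(U_t)-EG_j(U)\},\qquad m_{k,p}(\mathbf u)=E(Y_p^k\Pi_{n_p}).$$

For $k\ge2$, the $k$th cumulant of $Y_p$ is $O(V^{1-k/2})$. In particular, each moment of $Y_p$ is bounded. By (3.15), uniformly for $|\mathbf u|_\infty\le C_1$,

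$$m_{k,p}(\mathbf u)=m_{k,p}(0)+V^{-1/2}\sum_{l,p'}\mathbf B_{kp,lp'}u_{l,p'}+O(1/V),\tag{3.16}$$

where

$$\mathbf B_{kp,lp'}=V^{-1/2}E\Big[Y_p^k\sum_{t=1}^{n_p}\pi_{l,p'}(t)r_j(U_t)\Big].$$

The sum inside the expectation has $L^2$ norm $O(V^{1/2})$, so these coefficients are bounded.

The variable $\pi_{l,p'}(t)r_j(U_t)$ is a product of $l$ centred factors depending on disjoint sets of times. A monomial in the expansion of $Y_p^k$ contributes only if it meets all these sets. Hence $\mathbf B_{kp,lp'}=0$ for $k<l$. In particular,

$$m_{2,p}(\mathbf u)=m_{2,p}(0)+O(1/V).\tag{3.17}$$

If $k=l$, each set must be met exactly once. For $t-L\le s<t$, the symmetry of $\chi(U)$ gives

$$\kappa:=E[\xi_tG_j(U_s)]=\{E\cos(V^{-1/2}\chi(U))\}^{L-1}\sin(V^{-1/2})\,E(\chi G_j)(U)\asymp hV^{-1/2},$$

because the expectation in braces is $1-O(1/L)$.

The earliest window of $\pi_{k,p'}(t)$ contains $\min\{L,(t-1-(k-2+p')L)_+\}$ positive times. When this number is nonzero, the other $k-2$ windows lie in $[1,n_p]$. Summing over $t$, we get

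$$\mathbf B_{kp,kp'}=k!\,V^{-(k+1)/2}E(r_jG_j)(U)\,\kappa^{k-1}L^k\,(c_k+p-p'),$$

where $c_k=Q^2-k+2-(L+1)/(2L)$. The factor before the last parenthesis is of order 1, and the $2\times2$ matrix $(c_k+p-p')$ has determinant 1. Thus the matrix $\mathbf B$, indexed by $3\le k,l\le Q$ and $p,p'\in\{0,1\}$, is block triangular, and its inverse is bounded uniformly in $j$.

For $3\le k\le Q$ and $p=0,1$, define

$$\Psi_{k,p}(\mathbf u)=V^{1/2}\Big\{m_{k,p}(\mathbf u)-m_{2,p}^{k/2}(\mathbf u)\int y^k\,d\Phi(y)\Big\}.$$

The cumulant bounds for $Y_p$ give $\Psi(0)=O(1)$. By (3.16) and (3.17), $\Psi(\mathbf u)=\Psi(0)+\mathbf B\mathbf u+O(V^{-1/2})$. Take $C_1=1+\sup_j|\mathbf B^{-1}\Psi(0)|_\infty$. For large $j_0$, the continuous map $\mathbf u\mapsto\mathbf u-\mathbf B^{-1}\Psi(\mathbf u)$ sends the cube $|\mathbf u|_\infty\le C_1$ into itself. Brouwer's theorem provides a zero of $\Psi$. Since $m_{1,p}=0$, the cumulants of orders $3,\dots,Q$ then vanish at both $n_0$ and $n_1$.

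By $QL$-dependence, a joint cumulant of $k\le Q$ summands vanishes if their times have diameter greater than $(k-1)QL$. By stationarity, the $k$th cumulant of the sum is therefore an affine function of $n$ for $n\ge Q^2L$. For $k\ge3$ it vanishes at two points, hence throughout this range. For $k=2$, (3.17) shows that it differs from $n\operatorname{Var}G_j(U)$ by $O(1)$ at $n_0$ and $n_0+L$. The difference is thus $O(n/L)$ throughout the range. □

For this sample, take $g=G_j$ when $b_n=h_j$, and put $N=n\mu\asymp nV_j/L_j$. By (3.12), Lemma 3.6 applies for large $n$ and gives

$$v_n\sim n\operatorname{Var}G_j(U)\asymp N.\tag{3.18}$$

**Lemma 3.7** *For real $\theta$,*

$$|\psi_n(\mathrm i\theta)|\le\exp\Big\{-cN\sum_{i\ge1}\int_{J_i}(1-\cos\theta G(y))\,dy\Big\}.\tag{3.19}$$

*Given $A'>0$, a sufficiently large choice of $Q$ ensures that*

$$|\psi_n(\mathrm it/\sqrt{v_n})-e^{-t^2/2}|\le C|t|n^{-A'}\qquad(t\in\mathbb R,\ |t|\le\log n).\tag{3.20}$$

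*Proof* Let $\Omega$ be the complement of $\bigcup_i(D_i\cup D_i^+\cup D_i^-)$. It contains $x+h_jJ_i$ for $i\ge1$, and $P(U\in\Omega,G_j(U)=0)\ge1/2$ for large $j_0$. Condition on the set of times with $U_t\in\Omega$, on the values of the other $U_t$, and on all the $U_t'$. The $X_t$ at those times are then independent with the law of $U$ given $U\in\Omega$, and the other $X_t$ are fixed. With $\zeta=E(e^{\mathrm i\theta G_j(U)}|U\in\Omega)$, this gives

$$|\psi_n(\mathrm i\theta)|\le\{1-P(U\in\Omega)(1-|\zeta|)\}^n.$$

Express $1-|\zeta|^2$ through two independent copies, and restrict the second to $\{G_j=0\}$. We obtain

$$1-|\zeta|\ge\tfrac14E[(1-\cos\theta G_j(U))I(U\in\Omega)],$$

and (3.19) follows.

For (3.20), first consider $X^{(j)}$. We use the recursion of Heinrich [17]. Cut $\{1,\dots,n\}$ into blocks of length $QL_j$, the last possibly shorter. Let $1+\zeta_i$ be the exponential of $z$ times the centred sum over block $i$. The $\zeta_i$ are 1-dependent. By (3.3) and Lemma 3.5, $\|\zeta_i\|_2\le1/6$ for $|z|\le cV_j^{-1/2}$.

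Put $\Xi_m=E\prod_{i\le m}(1+\zeta_i)$ and $\Xi_0=\Xi_{-1}=1$. Expanding according to the final run of factors $\zeta_i$ gives

$$\Xi_m=\Xi_{m-1}+\sum_{k=1}^mE(\zeta_m\cdots\zeta_{m-k+1})\,\Xi_{m-k-1}.$$

The Cauchy-Schwarz inequality, applied to the odd and even factors, bounds the expectation here by $6^{-k}$ in modulus. Induction gives $|\Xi_m/\Xi_{m-1}-1|\le\sum_{k\ge1}3^{-k}=1/2$.

The transform $\psi_n^{(j)}$ for $X^{(j)}$ thus has an analytic logarithm on this disc, bounded by $Cn/L_j$. By Lemma 3.6 and Cauchy's estimates, for $|t|\le\log n$ and large $n$,

$$\big|\log\psi_n^{(j)}(\mathrm it/\sqrt{v_n})+t^2/2\big|\le C|t|^{Q+1}(L_j/n)^{(Q-1)/2}.$$

Finally, conditional independence given $\mathcal H$, (3.14) and Taylor's formula give

$$|\psi_n(\mathrm i\theta)-\psi_n^{(j)}(\mathrm i\theta)|\le n|\theta|^{Q+1}.$$

In view of (3.12) and $v_n\asymp n^{1-\beta}$, these two bounds imply (3.20) when $Q$ is large in terms of $A'$, $\beta$ and $\rho$. □

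We can now prove the two theorems.

*Proof of Theorem 2.1* Decreasing $\rho$ if necessary, we may assume $\rho<1/2$ in each part. Lemma 3.3 gives $\sigma_n^2(x)\asymp(nb_n)^{-1}$.

(i) By (3.2), each of the counts that enter (1.2) has variance $O(nb_n)$. With probability at least $1/2$, their vector therefore lies in a fixed box containing $O((nb_n)^{d/2})$ integer points. So $F_n$ has a jump of size at least $c(nb_n)^{-d/2}$, and $\Delta_n$ is at least half of that jump.

(ii) Put $\Gamma_n(t)=\sqrt N\{e^{-t^2/2}\psi_n(t/\sqrt{v_n})-1\}$. These entire functions vanish at 0, and they are uniformly bounded on compact sets by (3.6). Let $W(u)=\int e^{\mathrm iuy}\widetilde W(y)\,dy$, where $\widetilde W$ is smooth with compact support. Integration by parts gives

$$\sqrt N\int W(u)\{F_n(u)-\Phi(u)\}\,du=\int\widetilde W(y)\,\frac{\mathrm i}y\,e^{-y^2/2}\,\Gamma_n(\mathrm iy)\,dy.\tag{3.21}$$

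Suppose that $\sqrt N\Delta_n\to0$ along a subsequence. By Montel's theorem we may assume that, along it, $\Gamma_n$ converges locally uniformly to an entire function $\Gamma$. By (3.21), $\Gamma$ vanishes on the imaginary axis, and hence everywhere.

On the other hand, (3.7) and $\gamma_n\ge cN^{-1/2}$ give

$$\Gamma(t)\ge ct^3-Ct^{2+2\rho}\qquad(t\ge1).$$

The right side is positive for large $t$, since $\rho<1/2$. This contradiction proves (ii).

(iii) Now $n^{-\rho}=o(N^{-1/2})$. By (3.6) and Schwarz's lemma, $\mathcal E_n(t)/t=o(\gamma_n)$ locally uniformly. Hence (3.21) gives

$$\gamma_n^{-1}\int W(u)\{F_n(u)-\Phi(u)\}\,du\to\frac16\int W(u)(1-u^2)\Phi'(u)\,du.$$

The functions $W$ are dense in $L^1(\mathbb R)$, so

$$\liminf_n\frac{\Delta_n}{\gamma_n}\ge\frac16\sup_u|1-u^2|\Phi'(u)=\frac1{6\sqrt{2\pi}}.$$

Since $v_n^{1/2}/N=\sigma_n(x)/E\widehat f(x)$, letting $\eta\to0$ in Lemma 3.3 proves (2.1). □

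*Proof of Theorem 2.2* Take the widths and the sample constructed above, with $A'=d$ for $\widehat f_d$ and $A'=A+1$ for $\widehat f_K$. Lemma 3.5 gives (A2), and (3.18) gives the assertion about the variance. For any $t_n>0$, Esséen's inequality (Petrov [18, Chapter V]) states that

$$\Delta_n\le C\int_0^{t_n}\big|\psi_n(\mathrm it/\sqrt{v_n})-e^{-t^2/2}\big|\,\frac{dt}t+\frac C{t_n}.$$

By (3.20), the range $t\le\log n$ contributes $O(n^{-A'}\log n)$. For $\log n\le t\le\sqrt{v_n}$, (3.19) bounds the characteristic function by $e^{-ct^2}$. This range, and the whole Gaussian tail beyond $\log n$, contribute less than any power of $1/n$. It remains to estimate

$$\int_1^{t_n/\sqrt{v_n}}|\psi_n(\mathrm i\theta)|\,\frac{d\theta}\theta+\frac1{t_n}.\tag{3.22}$$

For $\widehat f_d$, take $t_n=\sqrt{v_n}\,N^{(d-1)/2}\asymp N^{d/2}$. If $d=1$, the integral is empty. If $d\ge2$, (3.19) gives $|\psi_n(\mathrm i\theta)|\le\exp(-cN\|\theta\|_w^2)$, and Lemma 3.4 applies. In both cases (3.22) is $O(N^{-d/2})$.

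For $\widehat f_K$, take $t_n=\sqrt{v_n}\,n^A$. The function $\theta\mapsto\int_{J_1}(1-\cos\theta G(y))\,dy$ is continuous and positive on $[1,\infty)$. Since $G$ is a nonconstant polynomial on $J_1$, the Riemann-Lebesgue lemma shows that this function tends to the length of $J_1$. Thus $|\psi_n(\mathrm i\theta)|\le e^{-cN}$ for $\theta\ge1$, and (3.22) is $O(n^{-A})$. This proves (2.2). □
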